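# Weak Estimation with Few States: The Optimal Trade-off between Memory, Drift and Accuracy for Clocked Automata, and Bounds for Time-Invariant Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Discretized Weak Estimator (SDWE) of Yazidi, Oommen, Horn and Granmo estimates a distribution on $r$ symbols with a finite automaton. It is asymptotically unbiased, and with $M$ states its mean squared error has order $M^{-1/(r-1)}$. Both properties were proved only for a constant distribution.

We consider environments that drift or switch, with mean squared oscillation at most $\sigma^2h$ over $h$ steps, and we measure the time-averaged squared error. For fixed $r$, and for automata that may read the time index at no cost, the minimax error has order
$$\sigma+\left(\sigma^{r+1}/M\right)^{2/(3r+2)}+M^{-2/(r-1)}$$
for all $0<\sigma\le1$ and $M\ge r$. This order is attained by an automaton whose long-run mean, in every constant environment, is exactly the true distribution.

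For time-invariant automata, the class that contains the SDWE, we prove a lower bound with middle term $(\sigma^{r-1}/M)^{2/(3r-2)}$. We also prove an upper bound, up to logarithmic factors and without unbiasedness, with middle term $(\sigma^{r-2}/M)^{2/(3r-4)}$. For $r\ge3$ this improves the exponent of the SDWE.

**Keywords:** *Weak Estimators, Learning Automata, Non-Stationary Environments, Finite Memory*

## 1 Introduction

An estimator that follows a changing distribution has two duties. It must hold an accurate answer, and it must collect the evidence from which its next answer will be formed. When the estimator is a finite automaton, both duties draw on the same states.

The SDWE [1] performs both with one random walk on the probability vectors whose entries are multiples of $1/N$. Its main guarantee (Theorems 5 and 6 of [1]) concerns a constant distribution $S$: the limiting estimate has mean $S$, and its $i$-th entry has variance $s_i(1-s_i)/N$. The authors point out that their analysis does not cover an environment that keeps changing. It also leaves open whether the same number of states could give a smaller error.

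This paper treats the two questions together. Our estimators spend most of their time holding an answer. Occasionally they discard its least significant digits and use the freed memory to compute a new one. The slower the environment, the rarer these episodes, and the more digits can be discarded without harming the average error. This leads to a three-way trade-off between memory, drift and accuracy. We determine it up to constants for automata with a clock, and bound it from both sides for automata without one.

## 2 Related Work and State-of-the-Art

Weak estimation based on learning automata was introduced by Oommen and Rueda [2], and the SDWE is its discretized form. Mazzetto and Upfal [3] found minimax rates for drifting discrete distributions when memory is unrestricted.

Inference with finitely many states goes back to Cover [4] and to Hellman and Cover [5]; see the survey [6]. For $r=2$, the SDWE is the chain studied by Samaniego [7]. Leighton and Rivest [8] proved that every time-invariant $M$-state estimator of a constant Bernoulli parameter has worst-case mean squared error $\Omega(1/M)$. Berg, Ordentlich and Shayevitz [9] attained this order deterministically.

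The closest recent work is that of Wu, Wang and Deng [10]. They estimate a constant Gaussian mean from $n$ samples with $M$ states and a free clock. In fixed dimension $d$, their minimax rate is $1/n+M^{-2/d}$. Their answer is needed only at the end of the stream, so no earlier answer competes with the computation for memory. That competition is the source of our middle term.

We borrow several tools.

- Reading digits from fine to coarse is familiar from phase estimation [11]. Its implementation with modular counters and unanimous votes is due to [10], building on [4]. Section 4 adapts it to drifting data.
- Pólya's theorem was used for exact simulation from an unknown coin by Mossel and Peres [12].
- The cube-root limit on the sensitivity of a clocked automaton comes from the work of Braverman, Garg and Zamir [13] on the coin problem. The linear limit for a time-invariant automaton is in the spirit of [5]. We need versions that count only the states whose output is near the truth, and we prove these directly.

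### 2.1 Contributions of the Paper

For an integer $\gamma\ge0$, put
$$\Psi_\gamma(\sigma,M)=\sigma+\left(\sigma^\gamma/M\right)^{2/(r+2\gamma)}+M^{-2/(r-1)}.$$
The following statements hold for fixed $r$ and the time-averaged risk defined in Section 3.

- With a clock, the minimax risk is $\Theta(\Psi_{r+1})$ (Theorems 1 and 4). To our knowledge, the regime in which the middle term dominates is new.
- With a clock, exact long-run unbiasedness costs only a constant factor (Theorem 2).
- Without a clock, the minimax risk lies between $c\Psi_{r-1}$ and $C(\log_2M)^6\Psi_{r-2}$ (Theorems 3 and 5). We do not close this gap in general.

## 3 Finite-Memory Estimation in Drifting Environments

### 3.1 Definitions

Let $r\ge2$ and $d=r-1$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^r$, with vertices $e_1,\dots,e_r$. Norms are Euclidean. The positive constants $c,C,\varepsilon_0$ depend only on $r$ and may change from line to line. Throughout, $0<\sigma\le1$ and $M\ge r$.

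An *environment* is a sequence $S(t)=[s_1(t),\dots,s_r(t)]^T\in\Delta$, $t\ge1$. We set $S(t)=S(1)$ for $t<1$. The observations $x(t)$ are independent, with laws $S(t)$. Write
$$\operatorname{Avg}f=\limsup_{H\to\infty}\frac1H\sum_{t=1}^Hf(t),\qquad \omega(t,h)=\operatorname{diam}\{S(t),\dots,S(t+h)\}.$$
The environment has *drift level* $\sigma$ if
$$\operatorname{Avg}\,\omega(\cdot,h)^2\le\sigma^2h\quad\text{for all }h\ge1.\tag{1}$$
Constant environments satisfy (1). So does an environment that switches to an arbitrary new distribution every $L$ steps, as in the experiments of [1], provided that $\sigma^2\ge2/L$.

A *clocked automaton* has a state $U(t)\in\{1,\dots,M\}$, drawn from a law that depends on $U(t-1)$, $x(t)$ and $t$. Its estimate is $P(t)=y_t(U(t))\in\Delta$, with entries $p_i(t)$. The automaton is *time-invariant* if neither its transitions nor $y_t$ depend on $t$. Its *risk* is the supremum of
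$$\operatorname{Avg}E\|P(t)-S(t)\|^2$$
over all environments of drift level $\sigma$.

Our automata estimate the first $d$ entries of $S(t)$ by numbers $w_1,\dots,w_d$. They then output the point of $\Delta$ nearest to $(w_1,\dots,w_d,1-\sum_iw_i)$. The error of this output is at most $C\max_i|w_i-s_i(t)|$.

### 3.2 The Direct Solution

The SDWE has $M=\binom{N+d}{d}$ states. By the results of [1], its error in the constant uniform environment is $(1-1/r)/N$. Its risk is therefore at least $cM^{-1/d}$, however small $\sigma$ is. Equivalently, it needs order $\varepsilon^{-2d}$ states to reach risk $\varepsilon^2$.

We replace this budget by
$$B_\gamma(\varepsilon)=\varepsilon^{-d}+\varepsilon^{-r}(\sigma/\varepsilon^2)^\gamma .\tag{2}$$
To obtain risk $C\Psi_\gamma$ with $M$ states, it suffices to build an automaton with risk at most $C\varepsilon^2$ and at most $CB_\gamma(\varepsilon)$ states whenever
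$$\varepsilon=2^{1-J}\le\varepsilon_0\quad(J\text{ an integer}),\qquad\varepsilon^2\ge\sigma.\tag{3}$$
Indeed, take the smallest power of two $\varepsilon$ with $\varepsilon^2\ge C_1\Psi_\gamma$. For a large constant $C_1$, we have $CB_\gamma(\varepsilon)\le M$. If this $\varepsilon$ exceeds $\varepsilon_0$, then $\Psi_\gamma\ge c$, and the unbiased $r$-state automaton $P(t)=e_{x(t)}$ suffices. We assume (3) in Sections 4 and 5.

## 4 Design of the Estimator for the Binomial Case

We first estimate the probability $s\in[0,1]$ of a single symbol. Put
$$L_j=2^j\varepsilon,\qquad f_j=2^{J-j}=2/L_j .$$
Start with the label $a_0=0$. At stage $j=1,\dots,J$, choose $a_j$ from the two *candidates* $a_{j-1}$ and $a_{j-1}+L_{j-1}$. Thus $a_j$ has $2^j$ possible values. The final estimate $Y$ is a point of $[0,1]$ nearest to $a_J$ modulo $L_J=2$. It is a multiple of $\varepsilon$.

A candidate is *sound* if it is within $0.3L_j$ of $s$ modulo $L_j$. A stage is sound if it chooses a sound candidate.

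**Lemma 1.** *(i) If $z$ is within $L_j/20$ of $s$ modulo $L_j$, then a candidate nearest to $z$ modulo $L_j$ is sound. (ii) If $0\le j_0\le J$ and all stages $j>j_0$ are sound, then $|Y-s|\le2L_{j_0}$.*

**Proof:** The candidates are antipodal on a circle of length $L_j$, so one of them is within $L_j/4$ of $z$. This gives (i).

Let $\rho_j$ be the distance from $a_j$ to $s$ modulo $L_j$. The candidates at stage $j$ are at distances $\rho_{j-1}$ and $L_j/2-\rho_{j-1}$ from $s$. If stage $j-1$ is sound, the second distance is at least $0.35L_j$. If stage $j$ is also sound, it follows that $\rho_j=\rho_{j-1}$. For $j_0<J$ we therefore have $\rho_J=\rho_{j_0+1}\le L_{j_0}$, and $|Y-s|\le2\rho_J$. The case $j_0=J$ is trivial. ∎

With a clock, a stage is implemented as follows. Set
$$\alpha=\frac1{20d},\qquad A=2000d,\qquad m_j=\lceil3j(1-\alpha)^{-j}\rceil .$$
A *vote* reads $Af_j^2$ observations and counts the occurrences of the symbol modulo $2Af_j$. This count determines the empirical frequency $z$ modulo $L_j$, and the vote goes to the candidate nearest to $z$.

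The stage consists of $m_j$ rounds of $j$ votes each. It keeps a provisional choice, which is overwritten by the result of every unanimous round. Apart from the label, it needs at most $Cf_j$ states.

**Lemma 2.** *Suppose that the observations are independent, and that the probability of the symbol stays within $\omega$ of $s$ during the procedure. Then $E|Y-s|^2\le C(\varepsilon^2+\omega^2)$.*

**Proof:** Consider a stage with $L_j\ge40\omega$, and condition on the earlier stages. Call a vote accurate if its empirical frequency is within $L_j/40$ of its mean. By Chebyshev's inequality, a vote is inaccurate with probability at most $100/A=\alpha$. By Lemma 1(i), accurate votes go to sound candidates.

If both candidates are sound, so is the stage. Otherwise, the stage can be unsound only if some round is entirely inaccurate or no round is entirely accurate. This has probability at most
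$$m_j\alpha^j+\exp(-m_j(1-\alpha)^j)\le5j\,19^{-j}.$$
Apply Lemma 1(ii) with $j_0$ equal to the last unsound stage, or to $0$ if there is none. This gives
$$E|Y-s|^2\le4\varepsilon^2+4(40\omega)^2+20\varepsilon^2\sum_{j\ge1}j(4/19)^j.\qquad∎$$

## 5 The Estimator for Multinomial Distributions

### 5.1 The Estimator with a Clock

We state two theorems about this estimator and prove them together.

**Theorem 1.** *There is a clocked automaton with at most $M$ states whose risk is at most $C\Psi_{r+1}(\sigma,M)$.*

**Theorem 2.** *The automaton in Theorem 1 can be chosen so that, in every constant environment $S\in\Delta$,*
$$\lim_{H\to\infty}\frac1H\sum_{t=1}^HE[P(t)]=S.$$

**Proof:** A *work phase* runs the procedure of Section 4 for the symbols $1,\dots,d$. It completes stage $j$ for each symbol in turn before starting stage $j+1$. Since $(1-\alpha)^{-1}\le2^{1/d}$, stage $j$ takes a total of
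$$n_j=d\,j\,m_jAf_j^2\le Cj^22^{j/d}4^{-j}\varepsilon^{-2}\tag{4}$$
steps. The length $n=\sum_jn_j$ of the phase therefore satisfies $\varepsilon^{-2}\le n\le C\varepsilon^{-2}$.

Let $K=2^k$, where $k\ge0$ is the largest integer with $K\le\varepsilon^2/\sigma$ and $(d+2)k\le J$. Divide time into periods of length $T=(K^2+1)n$, so that
$$\sigma^2T\le C\varepsilon^2.\tag{5}$$
Each period consists of one spare slot and $K^2$ ordinary slots, all of length $n$. The ordinary slots are indexed by the strings of $2k$ bits.

*The automaton.* When idle, the automaton holds its latest estimate $Y=(Y_1,\dots,Y_d)$, which is initially $0$. Write each $Y_i/\varepsilon$ with $J$ bits, and interleave these $dJ$ bits, the most significant first.

In each period the automaton performs exactly one work phase, and a flag records whether it has done so. It uses the slot indexed by the first $2k$ bits of the estimate held at the start of the period. During stage $j$ it retains only the first
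$$b_j=d(J-k)-(d-1)j$$
bits of that estimate, and forms its output from them. These numbers are non-increasing, and $b_J=J-dk\ge2k$. The first $2k$ bits need not be stored during the work phase, because they equal the index of the current slot, which the clock supplies.

*The number of states.* There are at most $C2^{dJ}$ idle states. At any given time only one stage $j$ can be in progress. The retained bits, the labels and the counter then need at most
$$C\,2^{b_j-2k}\cdot2^{dj}\cdot2^{J-j}=C\,2^{rJ}K^{-(r+1)}$$
states. By the maximality of $k$, the total is at most $CB_{r+1}(\varepsilon)$.

*The risk.* Fix $t>T$ and put $\omega=\omega(t-2T,4T)$. The slot used in a period is determined before that period begins. Hence Lemma 2, with $s=s_i(t)$, applies to the estimates computed in the current period and in the previous one. Each has mean squared error at most $C(\varepsilon^2+\omega^2)$. By (1) and (5), the time average of this bound is at most $C\varepsilon^2$.

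Truncation to $b_j$ bits changes each coordinate by at most $4\cdot2^{-b_j/d}$. By (4), its squared error summed over a period is at most
$$C\sum_jn_j4^{-b_j/d}\le CK^2\sum_jj^22^{-j/d}\le CK^2 .$$
Since $T\ge K^2\varepsilon^{-2}$, this adds at most $C\varepsilon^2$ to the risk. Theorem 1 follows from Section 3.2.

*Removing the bias.* We first lower each entry until its mean is below the truth. We then give the missing mass to a suitably distributed random symbol.

Choose $\lambda=C\varepsilon\ge\varepsilon$ so that the risk just obtained is at most $\lambda^2$. By (3), we may assume $\lambda\le1/4$. Put $\ell=\lfloor1/(2\lambda)\rfloor<n$. Let $I_i$ indicate that symbol $i$ occurred among the first $\ell$ observations of a spare slot, using the latest slot in which all of these have been read. Define
$$p_i^-=I_i\,(p_i-2\lambda)_+\quad(1\le i\le r),\qquad \tilde P=P^-+\Big(1-\sum_ip_i^-\Big)e_Z,\tag{6}$$
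where $Z\in\{1,\dots,r\}$ is specified below. Clearly $\tilde P\in\Delta$.

Whatever $Z$ is, $\tilde P$ has risk at most $C\varepsilon^2$. To see this, note that $\|\tilde P-S(t)\|\le C\|P^--S(t)\|$ and
$$|p_i^--s_i(t)|\le|p_i-s_i(t)|+2\lambda+(1-I_i)s_i(t).$$
The last term satisfies
$$E(1-I_i)s_i(t)^2\le s_i(t)^2e^{-\ell(s_i(t)-\omega)_+}\le2\omega^2+2\ell^{-2}.$$

Now let $S$ be constant. The successive estimates $Y$ are independent and identically distributed, with probabilities that are polynomials in $S$. For $t>T$, the law of $P(t)$ is therefore periodic in $t$ and polynomial in $S$. Also, $P(t)$ does not depend on the spare slots. The long-run mean of $p_i^-$ is thus the polynomial
$$\mu_i(S)=\big(1-(1-s_i)^\ell\big)\operatorname{Avg}E(p_i-2\lambda)_+ ,$$
which is divisible by $s_i$.

The second factor is at most $(s_i-2\lambda)_++\lambda$. Hence $\mu_i\le s_i/2$ if $s_i\le2\lambda$, and $\mu_i\le s_i-\lambda$ otherwise. By continuity, the polynomial $1-\mu_i/s_i$ is at least $\lambda$ on all of $\Delta$.

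Pólya's theorem [14] states that a homogeneous polynomial that is positive on $\Delta$ has nonnegative coefficients after multiplication by any sufficiently high power of $\sum_is_i$. Apply it to the homogenizations of $1-\mu_i/s_i$, and multiply by $s_i$. We obtain a common degree $D$ and numbers $c_i(w)\ge0$ such that, on $\Delta$,
$$s_i-\mu_i(S)=\sum_{w\in\{1,\dots,r\}^D}c_i(w)\,s_{w_1}\cdots s_{w_D}.\tag{7}$$

The register $Z$ reads only the last observation of each spare slot. Group these observations into epochs, each with one block of length $D$ for every pair $(i,w)$. In each epoch, select one block uniformly at random. One flag suffices for this: until a selection has been made, select the next block with probability equal to the reciprocal of the number of blocks remaining.

During the selected block, the clock supplies $(i,w)$, and one more bit checks whether the observations spell $w$. If they do, set $Z=i$ with probability $c_i(w)/\max_{i',w'}c_{i'}(w')$. Otherwise leave $Z$ unchanged.

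By (7), each epoch resets $Z$ to $i$ with probability proportional to $s_i-\mu_i(S)$. These differences sum to $1-\sum_l\mu_l(S)\ge\lambda$. Consequently,
$$\Pr(Z=i)\to\frac{s_i-\mu_i(S)}{1-\sum_l\mu_l(S)} .$$
Since $Z$ is independent of $P^-$, equation (6) shows that the long-run mean of $\tilde p_i$ is $\mu_i+(s_i-\mu_i)=s_i$. The added registers multiply the number of states by a constant. This proves Theorem 2. ∎

### 5.2 The Time-Invariant Estimator

Without a clock, we replace the modular counter by a binomial SDWE. This counter also serves as the output for the symbol that it is reading.

**Theorem 3.** *There is a time-invariant automaton with at most $M$ states whose risk is at most $C(\log_2M)^6\,\Psi_{r-2}(\sigma,M)$.*

**Proof:** Under (3), put
$$K=\min(\varepsilon^2/\sigma,\,1/\varepsilon),\qquad T=\lceil J^2K^2\varepsilon^{-2}\rceil,\qquad N_j=1000Jf_j^2 .$$

*The automaton.* The output is always formed from registers $w_1,\dots,w_d\in[0,1]$. When idle, the automaton holds $w=Y$, and at each step it starts a work phase with probability $1/T$. For $j=1,\dots,J$ and then $i=1,\dots,d$, the work phase performs the following *run*.

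1. Round every register down to a multiple of $KL_j$. Then redraw $w_i$ as $\mathrm{Binomial}(N_j,w_i)/N_j$.
2. At each step, if $x(t)=i$, add $1/N_j$ to $w_i$ with probability $1-w_i$. If $x(t)\ne i$, subtract $1/N_j$ with probability $w_i$.
3. After each update, advance a timer with probability $1/N_j$. When it has advanced $12J$ times, end the run. As the new label of symbol $i$, choose the candidate nearest to $w_i$ modulo $L_j$.

After the last run, the automaton decodes the labels into a new $Y$ and becomes idle.

*The number of states.* There are at most $C\varepsilon^{-d}$ idle states. A run of stage $j$ needs at most
$$C\,2^{dj}N_jJ\Big(1+\frac1{KL_j}\Big)^{d-1}\le CJ^22^{dJ}\left(f_j^{2-d}+f_jK^{1-d}\right)$$
states. In the last bracket, the first term is at most $1$ if $d\ge2$, and equals the second if $d=1$. Summing over the runs gives at most
$$CJ^3(\varepsilon^{-d}+\varepsilon^{-r}K^{1-d})\le CJ^3B_{r-2}(\varepsilon)$$
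states.

*The risk.* For the analysis, view $N_jw_i$ as the number of ones in $N_j$ cells. The cells start as independent Bernoulli variables. Each step overwrites a uniformly chosen cell with the indicator of $x(t)=i$, which reproduces rule 2. The idle times, timer advances and cell choices form the *schedule*. It is independent of the observations.

Fix a large $t$. We discard three events, each of probability at most $C\varepsilon^2$. As the squared error never exceeds $2$, they contribute at most $C\varepsilon^2$.

First, a work phase has mean length at most $CJ^2\varepsilon^{-2}\le CT$. By Markov's inequality there is an $h_0\le CT$ such that, from any state, the next $h_0$ steps contain a whole work phase with probability at least $1/2$. Put $h=2Jh_0$. Except with probability $4^{-J}$, the last completed work phase lies within $[t-h,t]$.

Second, a given cell escapes overwriting until the next timer advance with probability $(1-1/N_j)/(2-1/N_j)\le1/2$. So a work phase contains a run that fails to overwrite some cell with probability at most $d\sum_jN_j2^{-12J}\le CJ2^{-10J}$. We discard the event that such a phase starts in $[t-h,t]$. Since $h\le CJ^32^{4J}$, a union bound over the starting times bounds its probability by $C\varepsilon^2$.

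Third, condition on the schedule and on the history before a run. At any time in that run the cells are independent. By Hoeffding's inequality, $w_i$ is within $L_j/40$ of its conditional mean except with probability $2e^{-5J}$. We require this at the end of every run of the last completed phase. If a further phase is in progress, we also require it at the end of its finished runs and at time $t$. These are at most $2dJ+1$ requirements.

Put $\omega=\omega(t-h,h)$. Outside the discarded events, every stage of the last completed phase with $L_j\ge40\omega$ is sound for $s_i(t)$. Lemma 1 gives $|Y_i-s_i(t)|\le C(\varepsilon+\omega)$.

Suppose that $t$ lies in stage $j$ of the next phase. The conditional mean of a running register is a convex combination of its value before the redraw and of probabilities within $\omega$ of $s_i(t)$. Induction over the runs therefore gives
$$|w_i-s_i(t)|\le C(\varepsilon+\omega)+\sum_{j'\le j}\Big(dKL_{j'}+\frac{L_{j'}}{40}\Big)\le C(\varepsilon+\omega+KL_j).$$
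The long-run fraction of time spent in stage $j$ is at most $12dJN_j/T$. By (1), the risk is at most
$$C\Big(\varepsilon^2+\sigma^2h+\sum_jK^2L_j^2JN_j/T\Big)\le CJ^3\varepsilon^2 .$$

Finally, take the smallest power of two $\varepsilon$ with $\varepsilon^2\ge C_1(\log_2M)^3\Psi_{r-2}$, treating $\varepsilon>\varepsilon_0$ as in Section 3.2. Then $J\le C\log_2M$, and $CJ^3B_{r-2}(\varepsilon)\le M$ for large $C_1$. For $d=1$, this last step uses the fact that the second term of (2) dominates the first. The stated risk bound follows. ∎

## 6 Lower Bounds for Arbitrary Estimators

The two lower bounds differ only in their last step, so they share one proof.

**Theorem 4.** *Every clocked automaton with $M$ states has risk at least $c\,\Psi_{r+1}(\sigma,M)$.*

**Theorem 5.** *Every time-invariant automaton with $M$ states has risk at least $c\,\Psi_{r-1}(\sigma,M)$.*

**Proof:** Let $R$ be the risk. The squared error is bounded. By the reverse Fatou lemma, $R$ therefore also bounds the time-averaged expected squared error in any random environment that satisfies (1) almost surely.

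Let $\Theta$ be uniform on the $d$-dimensional ball in $\Delta$ of radius $1/(4r)$ about the uniform distribution. For every $t$ and $\delta>0$,
$$E\,\#\{u:\|y_t(u)-\Theta\|\le\delta\}\le CM\delta^d.\tag{8}$$
Taking the constant environment $\Theta$ and $\delta=(2CM)^{-1/d}$ gives $R\ge cM^{-2/d}$.

Put $\varepsilon=\sqrt R/\eta$, where $\eta\le1/32$ is a small constant fixed below. We may assume $\varepsilon\le\varepsilon_0\le1/(4r)$, because otherwise $R\ge c$ while $\Psi_\gamma\le3$.

*A switching environment.* Let $v=(e_1-e_2)/\sqrt2$ and $T=\lceil4\varepsilon^2/\sigma^2\rceil$. Let $S(t)=\Theta+\xi(t)v$, where $\xi(0)=0$ and, independently at each step with probability $1/T$, the value of $\xi$ is redrawn uniformly from $[-\varepsilon,\varepsilon]$. All entries of $S(t)$ are at least $1/(2r)$. By the law of large numbers, $\operatorname{Avg}\omega(\cdot,h)^2\le4\varepsilon^2h/T$ almost surely, so (1) holds.

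We isolate one interval between switches as a *trial*. Draw $\Theta$, and independently draw $b$ uniformly from $\{1,\dots,H\}$. Draw $V_0$ from the law of $U(b-1)$ given $\Theta$. Independently, draw $\xi$ uniformly from $[-\varepsilon,\varepsilon]$ and a geometric time $\tau\ge1$ with mean $T$. Starting at time $b$ from state $V_0$, feed the automaton independent observations from $S=\Theta+\xi v$. Let $V_k$ and $Q_k$ be its state and output after $k$ observations.

In the switching environment, the last switch up to time $t$ occurs at a given $b\le t$ with probability $\Pr(\tau=t-b+1)$. Summing over $b$ and $t$ gives
$$E\|Q_\tau-S\|^2\le\frac1H\sum_{t\le H}E\|P(t)-S(t)\|^2+\frac{2T}H .$$
Fix $H$ large. Since $\Pr(\tau\ge k)=T\Pr(\tau=k)$, we obtain
$$E\|Q_\tau-S\|^2\le2\eta^2\varepsilon^2,\qquad E\sum_{k=1}^\tau\|Q_k-S\|^2\le2\eta^2\varepsilon^2T.\tag{9}$$

*The automaton must be sensitive.* Let $I$ indicate that $\langle Q_\tau-\Theta,v\rangle>0$. If $I\ne\mathbf 1\{\xi>0\}$, then $\|Q_\tau-S\|\ge|\xi|$. By (9), this has probability at most $1/8+128\eta^2\le1/4$.

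Let $F(\xi)=E[I\mid\Theta,b,\tau,\xi]$, a polynomial in $\xi$. Integration by parts yields
$$E\big[(1-|\xi|/\varepsilon)F'(\xi)\big]=\frac1\varepsilon E[\operatorname{sign}(\xi)I]\ge\frac1{4\varepsilon}.\tag{10}$$

Conditionally on $\Theta,b,\tau,\xi$, define
$$\pi_k(u)=\Pr(V_{k-1}=u),\qquad g_k(u,x)=E[I\mid V_{k-1}=u,\ k\text{-th observation}=x],$$
and put $D_k(u)=(g_k(u,1)-g_k(u,2))/\sqrt2$. The law of $V_0$ does not depend on $\xi$, so the product rule gives
$$F'(\xi)=\sum_{k=1}^\tau\sum_u\pi_k(u)D_k(u).\tag{11}$$

Under the same conditioning, $X_k=E[I\mid V_k]$ is a martingale in $[0,1]$. Given $V_{k-1}=u$, the variance of $X_k$ is at least the variance of $g_k(u,x)$ for $x\sim S$. This is at least $2s_1s_2D_k(u)^2$. Summing over $k$,
$$\sum_{k,u}\pi_k(u)D_k(u)^2\le C.\tag{12}$$

By the Cauchy–Schwarz inequality, $|F'|\le C\sqrt\tau$. Hence (10) implies $K:=\varepsilon\sqrt T\ge c$. For small $\varepsilon_0$ this forces $T>1$, and so $T\le8\varepsilon^2/\sigma^2$. Thus
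$$c\le K\le3\varepsilon^2/\sigma,\tag{13}$$
and in particular $\varepsilon^2\ge c\sigma$.

*The sensitivity must come from nearby states.* Put $\delta=(1+K)\varepsilon\le CK\varepsilon$. Call $(k,u)$ *near* if the output of state $u$ just before step $k$ is within $\delta$ of $\Theta$, and *far* otherwise. Split (11) accordingly into $F'_{\rm near}+F'_{\rm far}$.

A far output is at distance at least $K\varepsilon$ from $S$. By (9), the expected number of steps made from far states is at most
$$1+2\eta^2T/K^2=1+2\eta^2/\varepsilon^2 .$$
By (12) and the Cauchy–Schwarz inequality, $E|F'_{\rm far}|\le C(1+\eta/\varepsilon)$, where $C$ does not depend on $\eta$. Fix $\eta$ and $\varepsilon_0$ so small that this is at most $1/(8\varepsilon)$. Then
$$E\big[(1-|\xi|/\varepsilon)F'_{\rm near}\big]\ge\frac1{8\varepsilon}.\tag{14}$$

*Clocked automata.* Conditionally on $\Theta,b,\tau,\xi$, take an independent copy $(V^*_k,X^*_k)$ of the trial. Then $|X_k-X^*_k|$ is a submartingale in $[0,1]$. If $V_{k-1}=V^*_{k-1}=u$, it equals zero before step $k$. With probability $s_1s_2$ the two copies then read the symbols $1$ and $2$, respectively. By Jensen's inequality, its expected increase is at least $s_1s_2|g_k(u,1)-g_k(u,2)|$. Therefore
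$$\sum_{k,u}\pi_k(u)^2|D_k(u)|\le C.\tag{15}$$

Let $W$ be the number of near pairs with $k\le\tau$. Hölder's inequality, (12) and (15) give
$$|F'_{\rm near}|\le\Big(\sum\pi^2|D|\Big)^{1/3}\Big(\sum\pi D^2\Big)^{1/3}W^{1/3}\le CW^{1/3}.$$
By (8), $EW\le CTM\delta^d$. Hence (14) and Jensen's inequality imply $TM\delta^d\ge c\varepsilon^{-3}$. Using $T=K^2\varepsilon^{-2}$ and (13),
$$M\ge c\,\varepsilon^{-r}K^{-(r+1)}\ge c\,\varepsilon^{-r}(\sigma/\varepsilon^2)^{r+1}.$$
So $R=\eta^2\varepsilon^2$ is at least a constant times each of the three terms of $\Psi_{r+1}$. This proves Theorem 4.

*Time-invariant automata.* Nearness now depends only on $u$ and $\Theta$. Fix $\Theta,b,\xi$ and average over $\tau$. As $\tau$ is memoryless, $\bar g(u,x)=E[g_k(u,x)\mid\tau\ge k]$ does not depend on $k$. The contribution of $u$ to the average of (11) is
$$G(u)\big(\bar g(u,1)-\bar g(u,2)\big)/\sqrt2,\tag{16}$$
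where $G(u)$ is the expected number of steps made from $u$.

Let $q_x$ be the probability that, after a step from $u$ with symbol $x$, the trial makes no further step from $u$. Put $q=\sum_xs_xq_x>0$. Then $G(u)\le1/q$. If a further step is made from $u$, the conditional mean of $I$ at that point is $\bar g(u)=\sum_xs_x\bar g(u,x)$. Hence
$$|\bar g(u,x)-\bar g(u)|\le q_x\le2rq .$$
It follows that (16) is at most $4r$ in absolute value. By (8) and (14), $M\delta^d\ge c/\varepsilon$, and so
$$M\ge c\,\varepsilon^{-r}K^{-(r-1)}\ge c\,\varepsilon^{-r}(\sigma/\varepsilon^2)^{r-1}.$$
This proves Theorem 5. ∎

## 7 Comparison with the SDWE

Let $M\asymp\sigma^{-\kappa}$ with $\kappa>0$ fixed, and let $\sigma\to0$. Then $\Psi_\gamma\asymp\sigma^\beta$, where
$$\beta=\min\Big\{1,\ \frac{2(\gamma+\kappa)}{r+2\gamma},\ \frac{2\kappa}{r-1}\Big\}.$$
Table 1 lists the resulting risk exponents for $r=4$. A larger exponent means a smaller error.

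*Table 1: Risk exponents for four symbols.*

| $\kappa$ | SDWE (at best) | Best time-invariant automaton | Best clocked automaton |
|---|---|---|---|
| 1 | 1/3 | 2/3 | 2/3 |
| 3/2 | 1/2 | between 7/8 and 9/10 | 13/14 |
| 2 | 2/3 | 1 | 1 |

**Remarks:**

- For $r\ge3$ and $0<\kappa<r-1$, the automaton of Theorem 3 has polynomially smaller risk than the SDWE, in the same model and with the same state budget.
- For $(r-1)^2/(2r-1)<\kappa<r/2$, Theorems 1 and 5 show that a clock lowers the optimal risk polynomially.
- Theorems 3 and 5 agree up to logarithmic factors when $\kappa\ge r/2$ or $\kappa\le(r-1)(r-2)/(2r-3)$. For $r=2$, Theorem 5 and the bound of [8] together show that Theorem 3 is always tight up to such factors.
- The risk is a time average. During a work phase our estimators are deliberately less accurate.
- Theorem 2 is a limit statement, and its correcting register may converge very slowly. The risk bound does not rely on that convergence. We do not claim that the automaton of Theorem 3 is unbiased.

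## 8 Conclusion

For a fixed alphabet and clocked automata, we have determined the minimax time-averaged error up to constants, for every $M\ge r$ and every drift level $0<\sigma\le1$. The optimum is compatible with exact long-run unbiasedness. For time-invariant automata we have improved the exponent of the SDWE when $r\ge3$, and have bounded the minimax error between $\Psi_{r-1}$ and $\Psi_{r-2}$, up to logarithmic factors. Closing this gap for $r\ge3$ remains open.
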